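# OPTIMAL REMAINDERS IN ORACLE INEQUALITIES FOR INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

We study how closely one can imitate the best member of an arbitrary family of linear filters in a Gaussian inverse problem. Cavalier, Golubev, Picard and Tsybakov (2002) proved an oracle inequality with leading constant $1+O(1/B)$, for finite families that satisfy a fourth-moment condition in the singular basis. We remove this condition, allow countable families and any noise covariance, and bound the remainder through the noise level of the oracle alone. We then determine the smallest possible remainder up to absolute constants, jointly in $B$, the number $N$ of filters, the spread $S$ of their noise levels and the constant in the moment condition. Without that condition, the remainder is the oracle's noise level times $B^3\log N+B^2\log S$ for rules that select a filter, and times $B^2\log(NS)$ for unrestricted estimators.

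*AMS subject classifications.* 62G05, 62G20.

*Key words and phrases.* Statistical inverse problems, oracle inequalities, model selection, aggregation, lower bounds.

## 1. Introduction

An unknown element $f$ of a Hilbert space is observed through a known bounded operator $A$ in white noise. Thus the data are $Y(g)=(Af,g)+\varepsilon\xi(g)$, where $\xi$ is centered Gaussian and $\mathbf E\xi(g)\xi(g')=(g,g')$. Take an orthonormal basis of the form $\varphi_k=A^*\psi_k$, and put $\theta_k=(f,\varphi_k)$ and $X_k=Y(\psi_k)$. Then

$$X_k=\theta_k+\zeta_k,\qquad k=1,2,\ldots,\tag{1}$$

where $\theta\in\ell_2$ and $\zeta$ is centered Gaussian with known covariance $\Sigma_{kl}=\varepsilon^2(\psi_k,\psi_l)$. We write $v_k=\Sigma_{kk}$. In the singular basis $\Sigma$ is diagonal and $v_k=\varepsilon^2b_k^{-2}$, with $b_k$ the singular values. In other bases, such as the wavelet bases of Donoho (1995), the errors are correlated. We work with (1) and do not restrict $\Sigma$. In particular, the $v_k$ may grow at any speed.

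Sequences are multiplied coordinatewise. A filter $\lambda$ gives the estimator $\lambda X$, whose risk is

$$R[\lambda,\theta]=\|(1-\lambda)\theta\|^2+V(\lambda),\qquad V(\lambda)=\sum_kv_k\lambda_k^2 .$$

Its *noise level* is its largest variance in one direction,

$$s(\lambda)=\sup_{\|u\|\le1}\mathbf E(u,\lambda\zeta)^2\le V(\lambda).$$

For diagonal $\Sigma$ we have $s(\lambda)=\sup_kv_k\lambda_k^2$. Given a family $\Lambda$ of filters and a large number $B$, we look for an estimator such that

$$\mathbf E_\theta\|\hat\theta-\theta\|^2\le\min_{\lambda\in\Lambda}\big\{(1+B^{-1})R[\lambda,\theta]+\Gamma s(\lambda)\big\}\qquad\text{for all }\theta\in\ell_2,\tag{2}$$

with $\Gamma$ as small as possible.

The reference result for general families is due to Cavalier, Golubev, Picard and Tsybakov (2002), cited below as CGPT. It concerns the minimizer of the unbiased risk estimator. It needs independent errors and a moment condition on the filters, which excludes the ordinary Tikhonov and Landweber methods. Its remainder also involves filters other than the oracle, which is costly in severely ill-posed problems. Later work improved it for ordered families [Cavalier and Golubev (2006), Golubev (2010), Marteau (2010)] and for noise of bounded covariance [Dalalyan and Salmon (2012), Bellec (2018)].

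We prove inequalities of the form (2) without any of these restrictions, both for selection and for aggregation, and show that their remainders have the best possible order. The moment condition turns out to be unnecessary for asymptotic exactness. It does, however, determine the power of $B$ in $\Gamma$. That power is one under the condition. Without it, the power is three for selection and two for aggregation.

## 2. Main results

We write $\lesssim$, $\gtrsim$, $\asymp$ for relations that hold up to absolute constants. The letter $\gamma$ denotes absolute constants, and $K$ is a sufficiently large absolute constant.

ASSUMPTION 1. The family $\Lambda$ is finite or countable, and each $\lambda\in\Lambda$ satisfies $\sup_k|\lambda_k|\le1$ and $0<V(\lambda)<\infty$. Weights $\pi_\lambda>0$ with $\sum_\lambda\pi_\lambda\le1$ are given.

The next condition is that of CGPT. We allow $C_1=\infty$, which means that nothing is assumed about $\Sigma$ or the filters.

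ASSUMPTION 2. The matrix $\Sigma$ is diagonal, and $\sum_kv_k^2\lambda_k^2\le C_1\sum_kv_k^2\lambda_k^4$ for all $\lambda\in\Lambda$.

For a finite family let $N\ge2$ be its size, and let $S=\max_\Lambda s/\min_\Lambda s$. Up to an additive constant, the unbiased risk estimator is

$$U[\lambda]=\|\lambda X\|^2-2\sum_k\lambda_k(X_k^2-v_k).$$

For $C_1<\infty$ and large $B$, Theorem 1 of CGPT bounds the risk of its minimizer by

$$(1+\gamma_1B^{-1})\min_{\lambda}R[\lambda,\theta]+\gamma_2BL_\Lambda\,\omega(B^2L_\Lambda).\tag{3}$$

Here $\omega(x)=\max_\lambda s(\lambda)I\{V(\lambda)\le xs(\lambda)\}$, the number $L_\Lambda$ is at least $\log(NS)$, and $\gamma_1,\gamma_2$ depend on $C_1$.

Without Assumption 2 the series $U[\lambda]$ may diverge. The cause is small weights on very noisy coordinates. These weights hardly affect the bias, so we ignore them when estimating it. Fix $B\ge2$ and put

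$$\bar\lambda_k=\lambda_kI\{|\lambda_k|>1/B\},\qquad h^\lambda=2\bar\lambda-\bar\lambda^2,\qquad \bar U[\lambda]=V(\lambda)-\sum_kh_k^\lambda(X_k^2-v_k).$$

Let $D^2(h)=\sum_{k,l}h_kh_l\Sigma_{kl}^2$. Choose any $a_0>0$ and define

$$a_\lambda=\max\Big\{a_0,\ s(\lambda),\ \frac{D^2(h^\lambda)}{V(\lambda)}\Big\},\qquad x_\lambda=\log\frac e{\pi_\lambda},\qquad y_\lambda=\log\frac{a_\lambda}{a_0},$$

$$p(\lambda)=Ba_\lambda x_\lambda+a_\lambda y_\lambda+\min\{Bs(\lambda),a_\lambda y_\lambda\}\,y_\lambda .$$

Our selection rule is

$$\hat\lambda=\arg\min_{\lambda\in\Lambda}\{\bar U[\lambda]+Kp(\lambda)\}.\tag{4}$$

Truncation enters only the criterion. The selected filter is a member of $\Lambda$.

THEOREM 1. *Under Assumption 1 the minimum in (4) is attained almost surely, and for every $\theta\in\ell_2$,*

$$\mathbf E_\theta\|\hat\lambda X-\theta\|^2\le\inf_{\lambda\in\Lambda}\big\{(1+\gamma B^{-1})R[\lambda,\theta]+\gamma p(\lambda)\big\}.$$

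To state the result for finite families, put

$$c=\min(C_1,B^2),\qquad \Psi=\big\{c+\min(B,\,c\log S)\big\}\log S .$$

COROLLARY 1. *Let $\Lambda$ be finite and satisfy Assumptions 1 and 2 with $1\le C_1\le\infty$. Take $\pi_\lambda=1/N$ and $a_0=9c\min_\Lambda s$. Then*

$$\mathbf E_\theta\|\hat\lambda X-\theta\|^2\le\min_{\lambda\in\Lambda}\big\{(1+\gamma B^{-1})R[\lambda,\theta]+\gamma(Bc\log N+\Psi)\,s(\lambda)\big\}.$$

For $C_1<\infty$ this implies the bound (3) for $\hat\lambda$. Indeed, $Bc\log N+\Psi\le2C_1BL_\Lambda$, and $s(\lambda)\le V(\lambda)/x+\omega(x)$ with $x=B^2L_\Lambda$. The corollary can be much stronger than (3). For projection filters and $v_k=e^k$, the term $\omega$ is the largest noise level in the whole family, while the corollary charges that of the oracle.

We turn to aggregation. For a finitely supported probability vector $\rho$ on $\Lambda$, write $\lambda_\rho=\sum_\lambda\rho_\lambda\lambda$. Let $1_J$ denote the indicator sequence of a set $J$, and let $J_\lambda$ be the support of $\lambda$. Choose any $t_0>0$ and put

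$$t_\lambda=\max\{t_0,s(1_{J_\lambda})\},\qquad \tilde p(\lambda)=t_\lambda\log\frac{e\,t_\lambda}{t_0\pi_\lambda},$$

$$Q(\rho)=\tfrac23U[\lambda_\rho]+\sum_\lambda\rho_\lambda\big\{\tfrac13U[\lambda]+K\tilde p(\lambda)\big\}.\tag{5}$$

Let $\tilde\rho$ be the first vector, in a fixed enumeration of those with rational entries, for which $Q(\tilde\rho)\le\inf Q+t_0$. Set $\tilde\theta=\lambda_{\tilde\rho}X$.

THEOREM 2. *Let Assumption 1 hold, with repeated filters and the zero filter now allowed, and let $V(1_{J_\lambda})<\infty$ for all $\lambda\in\Lambda$. Then $\tilde\theta$ is defined almost surely, and for every $\theta\in\ell_2$,*

$$\mathbf E_\theta\|\tilde\theta-\theta\|^2\le\inf_{\lambda\in\Lambda}\{R[\lambda,\theta]+\gamma\tilde p(\lambda)\}.$$

Truncating at all dyadic levels removes the support condition and gives one estimator for all $B$.

COROLLARY 2. *Under Assumption 1, let $\tilde\theta$ aggregate the filters $\lambda I\{|\lambda|>2^{-i}\}$, $\lambda\in\Lambda$, $i\ge1$, with weights $2^{-i}\pi_\lambda$. Take any $\theta\in\ell_2$ and $\lambda\in\Lambda$, and write $R=R[\lambda,\theta]$ and $s=s(\lambda)\vee t_0$. Then, for all $B\ge1$,*

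$$\mathbf E_\theta\|\tilde\theta-\theta\|^2\le(1+B^{-1})R+\gamma B^2s\log\frac{eBs}{t_0\pi_\lambda}.$$

*Consequently, with $L=\log\{e(R\vee t_0)/(t_0\pi_\lambda)\}$,*

$$\mathbf E_\theta\|\tilde\theta-\theta\|^2\le R+\gamma\{R^{2/3}(sL)^{1/3}+sL\}.\tag{6}$$

Now consider all pairs $(\Sigma,\Lambda)$ that satisfy Assumptions 1 and 2 with constant $C_1$, have at most $N$ filters, and have spread at most $S$. Let $\Gamma_{\rm all}$ be the infimum of those $\Gamma\ge0$ for which every such pair admits an estimator satisfying (2). Define $\Gamma_{\rm sel}$ in the same way, allowing only estimators $\lambda(X)X$ with $\lambda(X)\in\Lambda$.

THEOREM 3. *There is an absolute constant $B_0$ such that, for all $B\ge B_0$, $N\ge2$, $S\ge1$ and $2\le C_1\le\infty$,*

$$\Gamma_{\rm sel}\asymp Bc\log N+\Psi,$$

$$\Gamma_{\rm all}\asymp B\min(B,c)\log\big\{N\min(S,1+c/B)\big\}+\Psi .$$

*In particular, without Assumption 2,*

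$$\Gamma_{\rm sel}\asymp B^3\log N+B^2\log S,\qquad \Gamma_{\rm all}\asymp B^2\log(NS).$$

When $C_1\le B$, rule (4) is therefore optimal among all estimators. By Young's inequality, Theorem 3 also shows that the exponent $2/3$ in (6) cannot be lowered, and that no selection rule satisfies an analogue of (6) with an exponent below $3/4$.

REMARK 1. Unlike the minimizer of $U$, rule (4) depends on $B$. We have not optimized the absolute constants. Theorem 3 concerns the worst case over covariances and families, so a particular family may admit a smaller remainder.

REMARK 2. The basis is arbitrary, but the filters must share it. Take $\Sigma=\operatorname{diag}(1,\delta^{-2})$ and the projections on $u_\pm=(\sqrt{1-\delta^2},\pm\delta)$. At $\theta=\delta^{-2}u_\pm$, the oracle risk and both noise levels are at most 2. These two points differ only in the second coordinate, by two standard deviations. Every estimator therefore has risk $\gtrsim\delta^{-2}$ at one of them, and (2) fails for any fixed $\Gamma$ as $\delta\to0$.

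REMARK 3. We compare the theorems with the closest earlier results.

For ordered families in the sense of Kneip (1994), penalties that grow with the logarithm of the noise level come from Golubev (2004) and the risk hull method of Cavalier and Golubev (2006). Our term $y_\lambda$ follows that idea, and the weights $\pi_\lambda$ are used as in Birgé and Massart (2001). Golubev (2010) treats ordered filters for any spectrum, with explicit constants in the penalty that we do not try to match. His penalty is built on the untruncated quantity $(\sum v_k^2\lambda_k^2)^{1/2}$, and he points out that it is too large for the Tikhonov method. Li and Werner (2020) obtain optimal rates for that method through the prediction risk. Cavalier and Tsybakov (2002) imitate all monotone filters by a blockwise Stein rule, which does not select from a prescribed family.

Criterion (5) is a form of $Q$-aggregation [Rigollet (2012), Dai, Rigollet and Zhang (2012)]. Bellec (2018) developed it for affine estimators in direct problems; see also Peng (2026). Lemma 3 below adapts Bellec's argument. The exponential weights of Dalalyan and Salmon (2012) have a remainder proportional to $\|\Sigma\|$, which is infinite in an ill-posed problem, and their grouped version uses blocks in the singular basis. Abramovich, De Canditiis and Pensky (2018) apply $Q$-aggregation with model-dependent penalties to inverse problems. They allow overcomplete dictionaries, but treat only projections and lose a logarithmic factor on the whole variance term.

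To our knowledge, Theorem 3, and bounds in terms of the oracle's noise level for arbitrary filters and covariances, are new.

## 3. Examples

In this section constants may depend on the fixed parameters of each example.

EXAMPLE 1 (Tikhonov and Landweber methods). Work in the singular basis, with $0<b_k\le1$ and $\sum b_k^2<\infty$. Pool the filters

$$\lambda_k=\frac{nb_k^2}{1+nb_k^2}\qquad\text{and}\qquad\lambda_k=1-(1-b_k^2)^n,\qquad n=1,2,\ldots.$$

For both types $v_k\lambda_k\to\varepsilon^2n$ as $k\to\infty$. Hence Assumption 2 fails for every finite $C_1$, and $U[\lambda]$ diverges.

On the other hand, $v_k\lambda_k\le\varepsilon^2n$. This gives $s(\lambda)\le\varepsilon^2n$ and $D^2(h^\lambda)\le4B\varepsilon^2nV(\lambda)$. With $a_0=4B\varepsilon^2$ and $\pi_\lambda=1/\{2n(n+1)\}$, Theorem 1 yields, for any such spectrum,

$$\mathbf E_\theta\|\hat\lambda X-\theta\|^2\le\inf_{\lambda}\big\{(1+\gamma B^{-1})R[\lambda,\theta]+\gamma B^2\varepsilon^2n\log(2n)\big\}.$$

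Suppose that $b_k\asymp k^{-\beta}$. Since $\lambda_k\ge1/2$ when $nb_k^2\ge1$, we have $V(\lambda)\gtrsim\varepsilon^2n^{1+1/(2\beta)}$ for large $n$. The last term above is then at most $V(\lambda)/B+C\varepsilon^2B^{12\beta+3}$. With $B=\log(1/\varepsilon)$, the rule attains the oracle risk up to a factor $1+o(1)$ and an additive term $C\varepsilon^2\log^{12\beta+3}(1/\varepsilon)$, uniformly in $\theta$.

EXAMPLE 2 (Tikhonov–Phillips weights). Let $\Sigma$ be diagonal with $v_k\asymp\varepsilon^2k^{2\beta}$, $\beta\ge0$. Consider $N$ filters $\lambda_k=1/(1+(k/w)^\alpha)$, where $1\le w_1\le w\le w_{\max}$ and $\alpha$ ranges over a fixed finite set. Proposition 3 of CGPT requires $\alpha>2\beta+1/2$. We need only $\alpha>\beta+1/2$, which is the condition for finite risk.

Here $s(\lambda)\asymp\varepsilon^2w^{2\beta}$ and $V(\lambda)\asymp\varepsilon^2w^{2\beta+1}$. Suppose, as in that proposition, that $\eta=w_1^{-1}\log(Nw_{\max}/w_1)\to0$. Corollary 1 with $C_1=\infty$ and $B=\eta^{-1/4}$ bounds the risk by $(1+C\eta^{1/4})\min_\lambda R[\lambda,\theta]$.

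EXAMPLE 3 (Keep-or-kill rules with correlated errors). Split the coordinates into finite blocks. Let $\tau_m>0$ be the largest eigenvalue of $\Sigma$ restricted to the first $m$ blocks. Give weight $2\cdot4^{-m}$ to each projection on a union of blocks whose last block is the $m$th. Theorem 2 with $t_0=\tau_1$ matches the risk of every such projection, with leading constant one and remainder $\gamma\tau_m\{m+\log(\tau_m/\tau_1)\}$.

## 4. Preliminary lemmas

Below, $C$, $C'$, $C''$ denote absolute constants that do not depend on $K$. Call a random variable $z\ge0$ *light* if $\mathbf P(z>x)\le Ce^{-x}$ for all $x\ge0$. The maximum of a bounded number of light variables is light, and we merge them in this way without comment. Write

$$\ell(\lambda)=\|\lambda X-\theta\|^2,\qquad \chi(h)=\sum_kh_k(\zeta_k^2-v_k).$$

The functional $\sqrt s$ is subadditive, and $s(g\nu)\le\|g\|_\infty^2s(\nu)$. Put $\bar R_\lambda=\|(1-\bar\lambda)\theta\|^2+V(\lambda)$ and $R_\lambda=R[\lambda,\theta]$. If $|\lambda_k|\le1/B\le1/2$, then $1/4\le(1-\lambda_k)^2\le4$ and $|1-(1-\lambda_k)^2|\le5/(2B)$. Therefore

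$$R_\lambda/4\le\bar R_\lambda\le4R_\lambda,\qquad|\bar R_\lambda-R_\lambda|\le10R_\lambda/B,\qquad R[\bar\lambda,\theta]\le\bar R_\lambda .\tag{7}$$

Since $|\lambda_k|>1/B$ on the support of $\bar\lambda$, we also have

$$s(1_{J_{\bar\lambda}})\le B^2s(\lambda),\qquad V(1_{J_{\bar\lambda}})\le B^2V(\lambda).\tag{8}$$

LEMMA 1. *Let $V(\nu)<\infty$, $u\in\ell_2$, and $h=g\nu^2$ with $g$ bounded. Then $D^2(h)\le s(\nu)V(g\nu)$, and there is a light $z$ such that*

$$|(u,\nu\zeta)|\le\|u\|\sqrt{2s(\nu)z},\qquad|\chi(h)|\le2D(h)\sqrt z+2\min\{D(h),\|g\|_\infty s(\nu)\}\,z .$$

PROOF. The bound on $(u,\nu\zeta)$ is the Gaussian tail bound. Let $T$ be the covariance operator of $\nu\zeta$. It has finite trace and norm $s(\nu)$. The variable $\chi(h)$ is distributed as $\sum\alpha_i(\xi_i^2-1)$, where the $\xi_i$ are independent standard normal and the $\alpha_i$ are the eigenvalues of $T^{1/2}gT^{1/2}$. We have

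$$\sum\alpha_i^2=D^2(h)\le\|T\|\,\|gT^{1/2}\|_{\rm HS}^2=s(\nu)V(g\nu),$$

and $\max|\alpha_i|\le\min\{D(h),\|g\|_\infty s(\nu)\}$. It remains to use the inequality

$$\mathbf P\Big\{\Big|\sum\alpha_i(\xi_i^2-1)\Big|>2\|\alpha\|\sqrt x+2\|\alpha\|_\infty x\Big\}\le2e^{-x};$$

see Bellec (2018), Lemma 3.1, which extends to infinite sums by passing to the limit. □

A union bound over pairs would multiply the noise level of the oracle by the complexity $x_\lambda$ of each competitor. The next lemma avoids this by chaining over noise levels.

LEMMA 2. *Fix $\mu\in\Lambda$ and $\iota\in\{0,1\}$. Let $t_\lambda>0$ and $r_\lambda\ge r_\mu/2>0$ be nonrandom. Suppose that for all $\lambda,\nu\in\Lambda$,*

$$|Z_\lambda-Z_\nu|\le(r_\lambda\vee r_\nu)\sqrt{(t_\lambda\vee t_\nu)z_{\lambda\nu}}+\iota(t_\lambda\vee t_\nu)z_{\lambda\nu},$$

*with light $z_{\lambda\nu}$. Then there are light $z_\lambda$ and a variable $W\ge0$ with $\mathbf EW^2\le C$ such that, for all $\lambda$,*

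$$|Z_\lambda-Z_\mu|\le4r_\lambda\big(\sqrt{t_\lambda z_\lambda}+\sqrt{t_\mu W}\big)+4\iota(t_\lambda z_\lambda+t_\mu W).$$

PROOF. Put $\nu_0=\mu$ and $\Lambda_i=\{\lambda:t_\lambda\le4^{-i}t_\mu\}$ for $i\ge1$. If $\Lambda_i$ is nonempty, choose $\nu_i\in\Lambda_i$ with $r_{\nu_i}\le2\inf_{\Lambda_i}r$. Let $z^{(i)}=z_{\nu_i\nu_{i+1}}$, or $0$ if $\Lambda_{i+1}$ is empty. Set $W=\sum_{i\ge0}2^{-i}z^{(i)}$. Minkowski's inequality gives $\mathbf EW^2\le C$.

Given $\lambda$, let $m$ be the largest $i$ with $\lambda\in\Lambda_i$, or $0$ if there is none. Then $t_{\nu_m}\le4t_\lambda$, and $r_{\nu_i}\le2r_\lambda$ for all $i\le m$. With $z_\lambda=z_{\lambda\nu_m}$ we obtain

$$|Z_\lambda-Z_{\nu_m}|\le4r_\lambda\sqrt{t_\lambda z_\lambda}+4\iota t_\lambda z_\lambda,$$

$$|Z_{\nu_m}-Z_\mu|\le2r_\lambda\sqrt{t_\mu}\sum_i2^{-i}\sqrt{z^{(i)}}+\iota t_\mu W .$$

The last sum is at most $\sqrt{2W}$ by the Cauchy–Schwarz inequality. □

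In the setting of Theorem 2, fix $\mu\in\Lambda$ and define

$$d_\lambda^2=\mathbf E\|(\lambda-\mu)X\|^2,\qquad M_\lambda=(\theta,\lambda\zeta)+\chi(\lambda),$$

$$Z_\lambda=2M_\lambda-\tfrac13\big(\|(\lambda-\mu)X\|^2-d_\lambda^2\big),\qquad\Delta_\lambda=Z_\lambda-Z_\mu-\tfrac13d_\lambda^2-K\tilde p(\lambda).$$

LEMMA 3. *Let $\tilde p$ in (5) be any nonnegative penalty. If $\sup_\lambda\Delta_\lambda<\infty$, then $Q$ is bounded below and*

$$\|\tilde\theta-\theta\|^2\le\ell(\mu)+K\tilde p(\mu)+2t_0+\sup_\lambda\Delta_\lambda .\tag{9}$$

*For all $\lambda,\nu\in\Lambda$ there are nonrandom sequences with $\|g\|_\infty\le5$ and $\|g'\|_\infty\le4$ such that*

$$Z_\lambda-Z_\nu=(g\theta,(\lambda-\nu)\zeta)+\chi(g'(\lambda-\nu)).\tag{10}$$

*If $t\ge s(1_{J_\lambda})\vee s(1_{J_\nu})$, then for a light $z$,*

$$|Z_\lambda-Z_\nu|\le C\{(d_\lambda+d_\nu)\sqrt{tz}+tz\}.\tag{11}$$

PROOF. Let $e_\mu$ be the point mass at $\mu$. We have $U[\lambda]+\|\theta\|^2=\ell(\lambda)-2M_\lambda$, and $M_\lambda$ is linear in $\lambda$. Moreover,

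$$\sum\rho_\lambda U[\lambda]-U[\lambda_\rho]=\sum\rho_\lambda\|(\lambda-\mu)X\|^2-\|(\lambda_\rho-\mu)X\|^2 .$$

These identities give

$$Q(\rho)-Q(e_\mu)+\tfrac13\|(\lambda_\rho-\mu)X\|^2=\ell(\lambda_\rho)-\ell(\mu)-K\tilde p(\mu)-\sum\rho_\lambda\Delta_\lambda .\tag{12}$$

Since $\|(\lambda_\rho-\mu)X\|^2\le2\ell(\lambda_\rho)+2\ell(\mu)$, the function $Q$ is bounded below. Its quadratic part is $\frac23\|\lambda_\rho X\|^2$, so

$$Q(\tilde\rho)-t_0\le Q\Big(\frac{\tilde\rho+e_\mu}2\Big)=\frac{Q(\tilde\rho)+Q(e_\mu)}2-\frac16\|(\lambda_{\tilde\rho}-\mu)X\|^2 .$$

Thus the left side of (12) is at most $2t_0$ at $\rho=\tilde\rho$, which proves (9).

Expanding the squares gives (10) with $g=2-\frac23(\lambda+\nu-2\mu)$ and $g'=2-\frac13(\lambda+\nu-2\mu)$. For $J=J_\lambda\cup J_\nu$ we have $s(1_J)\le4t$. Also,

$$\|(\lambda-\nu)\theta\|^2+V(\lambda-\nu)=\mathbf E\|(\lambda-\nu)X\|^2\le(d_\lambda+d_\nu)^2 .$$

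Lemma 1, applied to the sequence $1_J$ with $u=g(\lambda-\nu)\theta$ and $h=g'(\lambda-\nu)$, now gives (11). □

## 5. Proof of the theorems

PROOF OF THEOREM 1. Fix $\mu\in\Lambda$. Write $s_\lambda=s(\lambda)$, $p_\lambda=p(\lambda)$ and $r_\lambda^2=R_\lambda+R_\mu$, so that $r_\mu\le2r_\lambda$. We bound the stochastic terms once and use the bound twice. The first use localizes $\hat\lambda$, and the second gives the leading constant. This keeps the factor $B$ away from the term $a_\lambda y_\lambda$.

*Step 1: stochastic terms.* With $G_\lambda=(\theta,h^\lambda\zeta)$,

$$\ell(\lambda)=R_\lambda-2((1-\lambda)\theta,\lambda\zeta)+\chi(\lambda^2),\qquad\bar U[\lambda]+\|\theta\|^2=\bar R_\lambda-2G_\lambda-\chi(h^\lambda).$$

As in CGPT, we factor the increments of the linear term:

$$G_\lambda-G_\nu=\big((2-\bar\lambda-\bar\nu)\theta,\ (\bar\lambda-\bar\nu)\zeta\big).$$

By (7) the first vector has norm at most $4(r_\lambda\vee r_\nu)$. Also $s(\bar\lambda-\bar\nu)\le4(s_\lambda\vee s_\nu)$. Lemma 1, followed by Lemma 2 for $G/C$ with $\iota=0$, gives

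$$|G_\lambda-G_\mu|\le Cr_\lambda\big(\sqrt{s_\lambda z_\lambda}+\sqrt{s_\mu W}\big).$$

Both $\lambda^2$ and $h^\lambda$ have the form $g\lambda^2$ with $\|g\|_\infty\le3B$. For both, $D^2\le a_\lambda V(\lambda)\le a_\lambda r_\lambda^2$. Apply Lemma 1 to the remaining terms, enlarge $z_\lambda$ accordingly, and put

$$F_\lambda=r_\lambda\sqrt{a_\lambda z_\lambda}+\min(r_\lambda\sqrt{a_\lambda},Bs_\lambda)\,z_\lambda,\qquad W_1=2\sqrt{z_\mu}+2z_\mu+\sqrt W .$$

Then $\mathbf EW_1^4\le C$ and $F_\mu+r_\lambda\sqrt{s_\mu W}\le r_\lambda\sqrt{a_\mu}W_1$. Hence, for all $\lambda$,

$$|\ell(\lambda)-R_\lambda|+\big|\bar U[\lambda]-\bar U[\mu]-\bar R_\lambda+\bar R_\mu\big|\le C'\big(F_\lambda+r_\lambda\sqrt{a_\mu}\,W_1\big).\tag{13}$$

*Step 2: localization.* Let $\phi_\lambda(z)=a_\lambda z+\min(Bs_\lambda,a_\lambda z)z$. For $0<\eta<1$, the inequality $uv\le\eta u^2+v^2/\eta$ gives

$$F_\lambda\le2\eta r_\lambda^2+\phi_\lambda(z_\lambda)/\eta .$$

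The function $\phi_\lambda$ is increasing, with $\phi_\lambda(4z)\le16\phi_\lambda(z)$ and $\phi_\lambda(z)\le2Ba_\lambda z$. Also $p_\lambda=Ba_\lambda x_\lambda+\phi_\lambda(y_\lambda)$. Put $z'_\lambda=(z_\lambda-x_\lambda-2y_\lambda)_+$ and $W_2=\sup_\lambda a_\lambda z'_\lambda$. Since $z_\lambda\le4\max(x_\lambda,y_\lambda,z'_\lambda)$,

$$\phi_\lambda(z_\lambda)\le32(p_\lambda+BW_2),\qquad\mathbf EW_2^2\le C\sum_\lambda a_\lambda^2e^{-x_\lambda-2y_\lambda}\le Ca_0^2 .$$

Take $\eta=1/(24C')$. The right side of (13) is then at most $r_\lambda^2/8+C''(p_\lambda+BW_2+a_\mu W_1^2)$. If $K\ge C''+1$, it follows from (7) that

$$\bar U[\lambda]+Kp_\lambda-\bar U[\mu]-Kp_\mu\ge\tfrac18R_\lambda+p_\lambda-5R_\mu-Kp_\mu-C''(BW_2+a_\mu W_1^2).$$

Because $p_\lambda\ge a_0x_\lambda$, only finitely many $p_\lambda$ lie below any given level. So the minimum in (4) is attained. At $\lambda=\hat\lambda$ the left side is nonpositive. Using $Ba_0\le Ba_\mu\le p_\mu$, we conclude that

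$$\big(\mathbf Er_{\hat\lambda}^4\big)^{1/2}\le C(R_\mu+Kp_\mu).\tag{14}$$

*Step 3: the leading constant.* The variable $W_3=\sup_\lambda(z_\lambda-x_\lambda)_+$ is light, since $\sum e^{-x_\lambda}\le1$. From $z_\lambda\le x_\lambda+W_3$ and $x_\lambda\ge1$ we get

$$F_\lambda\le r_\lambda\sqrt{a_\lambda x_\lambda}+Bs_\lambda x_\lambda+r_\lambda\sqrt{a_\lambda}\big(\sqrt{W_3}+W_3\big)\le3p_\lambda+2(1+W_3)^2r_\lambda^2/B .$$

Also $r_\lambda\sqrt{a_\mu}W_1\le r_\lambda^2/B+p_\mu W_1^2$. Combining these bounds with (7), (13) and the definition of $\hat\lambda$ yields

$$\ell(\hat\lambda)\le R_\mu+Kp_\mu+(3C'-K)p_{\hat\lambda}+C(1+W_3)^2r_{\hat\lambda}^2/B+Cp_\mu W_1^2 .$$

Let $K\ge3C'$ and take expectations. By the Cauchy–Schwarz inequality and (14), the fourth term contributes at most $C(R_\mu+Kp_\mu)/B$. Since $\mu$ was arbitrary, the theorem follows. □

PROOF OF COROLLARY 1. Lemma 1 gives $D^2(h^\lambda)\le9B^2s(\lambda)V(\lambda)$. If $C_1<\infty$, then also $D^2(h^\lambda)\le9\sum v_k^2\lambda_k^2\le9C_1s(\lambda)V(\lambda)$. Hence $a_\lambda\le9cs(\lambda)$ and $y_\lambda\le\log S$. Substitute these bounds in $p(\lambda)$. □

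PROOF OF THEOREM 2. Fix $\mu$ and put $r_\lambda^2=d_\lambda^2+t_\mu$. By (11), Lemma 2 applies to $Z/C$ with $\iota=1$. It gives

$$|Z_\lambda-Z_\mu|\le\tfrac13r_\lambda^2+C'(t_\lambda z_\lambda+t_\mu W).$$

For $K\ge C'$ it follows that

$$\sup_\lambda\Delta_\lambda\le\tfrac13t_\mu+C't_\mu W+C'\sum_\lambda t_\lambda\Big(z_\lambda-\log\frac{et_\lambda}{t_0\pi_\lambda}\Big)_+ .$$

Each summand has mean at most $Ct_0\pi_\lambda$, so the right side has mean at most $Ct_\mu$. Now apply (9), noting that $t_0\le t_\mu\le\tilde p(\mu)$. □

PROOF OF COROLLARY 2. By (8), Theorem 2 applies to the truncated filters. Choose $i$ with $10B\le2^i<20B$. By (7) and (8), the truncation of $\lambda$ at $2^{-i}$ has risk at most $(1+B^{-1})R$, and its value of $t$ is at most $400B^2s$. This proves the first bound. For (6), take $B=\max\{1,(R/(sL))^{1/3}\}$ and observe that $Bs\le R\vee t_0$. □

PROOF OF THEOREM 3. The lower bounds are proved in the Appendix. For the upper bounds it suffices to obtain the leading constant $1+\gamma/B$, because replacing $B$ by $\gamma B$ changes the stated expressions by bounded factors only.

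Corollary 1 gives the bound on $\Gamma_{\rm sel}$, and also the bound on $\Gamma_{\rm all}$ when $c\le B$. Next, apply Theorem 2 to $\{\bar\lambda:\lambda\in\Lambda\}$ with $\pi_\lambda=1/N$ and $t_0=B^2\min_\Lambda s$. By (7) and (8),

$$\Gamma_{\rm all}\lesssim B^2\log(NS).\tag{15}$$

This settles the case $c\ge B^2/2$.

Let $B<c<B^2/2$, so that $c=C_1$. In view of (15), it remains to attain a remainder of order

$$\Gamma^*=B^2u+c\log S,\qquad u=\log(eNc/B).$$

Assumption 2 gives $\sum v_k^2\lambda_k^2\le c\sum v_k^2\bar\lambda_k^4+\frac12\sum v_k^2\lambda_k^2$, with all sums finite. So the truncated filters satisfy Assumption 2 with constant $2c$. From now on $\lambda,\mu$ denote truncated filters and $R_\lambda,R_\mu$ their risks, while $s_\lambda,s_\mu$ are the noise levels before truncation. Use (5) with $\tilde p(\lambda)=\Gamma^*s_\lambda$ and $t_0=\min s_\lambda$. By (8) and (11),

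$$\Delta_\lambda\le CB^2(s_\lambda\vee s_\mu)z_\lambda-K\Gamma^*s_\lambda .\tag{16}$$

The filters with $s_\lambda\le s_\mu$ therefore contribute at most $CB^2s_\mu\log N$ to $\mathbf E\max_\lambda(\Delta_\lambda)_+$.

For $s_\lambda>s_\mu$ we bound (10) in a second way. In its linear term write $\lambda-\mu=\lambda(1-\mu)-\mu(1-\lambda)$. Its quadratic term is $\chi(g'\lambda)-\chi(g'\mu)$, where $D^2(g'\lambda)\le32cs_\lambda R_\lambda$ and $|g'\lambda|\le4B\lambda^2$, and similarly for $\mu$. Since $\sqrt{R_\lambda}\le d_\lambda+\sqrt{R_\mu}$, Lemma 1 gives

$$|Z_\lambda-Z_\mu|\le C\big\{(d_\lambda+\sqrt{R_\mu})\sqrt{cs_\lambda z_\lambda}+Bs_\lambda z_\lambda\big\}.$$

Consequently

$$\Delta_\lambda\le C\big(cs_\lambda z_\lambda+B^2s_\lambda+cB^{-2}R_\mu z_\lambda\big)-K\Gamma^*s_\lambda .$$

Note that $\Gamma^*\ge\max\{B^2,c\log(NS)\}$. For large $K$, (16) shows that $\Delta_\lambda\le0$ unless $z_\lambda>2u$. Thus

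$$(\Delta_\lambda)_+\le Ccs_\lambda(z_\lambda-\log(NS))_++CcB^{-2}R_\mu z_\lambda I\{z_\lambda>2u\}.$$

We have $s_\lambda\le Ss_\mu$ and $\mathbf Ez_\lambda I\{z_\lambda>2u\}\le Ce^{-u}$. So the right side has mean at most $C(cs_\mu+R_\mu/B)/N$. Summing over $\lambda$ and using (9) bounds the risk by $(1+C/B)R_\mu+\gamma\Gamma^*s_\mu$. Finally, (7) returns us to the untruncated filter. □

## 6. Application to sharp adaptive estimation

Let $\Sigma$ be diagonal with $v_k\asymp\varepsilon^2k^{2\beta}$, $\beta\ge0$, and put $\lambda_k(w,\alpha)=(1-(k/w)^\alpha)_+$. Consider the ellipsoid $\Theta=\{\theta:\sum k^{2\alpha}\theta_k^2\le P\}$. By Pinsker's (1980) theorem, the minimax linear filter on $\Theta$ is $\lambda(w_\varepsilon,\alpha)$ with $w_\varepsilon\asymp\varepsilon^{-2/(2\alpha+2\beta+1)}$. Its maximal risk $r_\varepsilon$ is asymptotically equivalent to the minimax risk. Constants in this section may depend on $\alpha$, $P$ and the spectrum.

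Let $\tilde\theta$ aggregate the filters $\lambda(n,j/n)$, $n\ge2$, $j\ge1$, with weights $1/\{n(n+1)j(j+1)\}$ and $t_0=\varepsilon^2$. It uses neither $\alpha$ nor $P$, nor any bounds on them.

THEOREM 4. *For all $\alpha>0$, $w\ge2$ and $\theta\in\ell_2$,*

$$\mathbf E_\theta\|\tilde\theta-\theta\|^2\le\Big(1+C\frac{\log w}w\Big)R[\lambda(w,\alpha),\theta].$$

*In particular, as $\varepsilon\to0$,*

$$\sup_{\theta\in\Theta}\mathbf E_\theta\|\tilde\theta-\theta\|^2\le\big\{1+O\big(\varepsilon^{2/(2\alpha+2\beta+1)}\log(1/\varepsilon)\big)\big\}\,r_\varepsilon .$$

The relative error is the square of the one obtained by optimizing (3) over $B$.

PROOF. Put $n=\lceil w\rceil$, $j=\lceil n\alpha\rceil$, $\lambda=\lambda(w,\alpha)$ and $\lambda'=\lambda(n,j/n)$. Both filters vanish for $k\ge n$. For $k<n$,

$$0\le\lambda'_k-\lambda_k\le(n/w)^\alpha-1+n^{-1}\sup_{0<x\le1}x^\alpha\log(1/x)\le C/w .$$

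Passing from $\lambda$ to $\lambda'$ thus does not increase the bias, and it increases the variance by at most $C\varepsilon^2w^{2\beta}$. Furthermore, $\tilde p(\lambda')\le C\varepsilon^2w^{2\beta}\log w$ and $V(\lambda)\gtrsim\varepsilon^2w^{2\beta+1}$. Apply Theorem 2. □

## APPENDIX

We prove the lower bounds of Theorem 3 with $B_0=10^6$. All covariances are diagonal, and coordinates that are not mentioned carry zero signal and zero weights. Put $m=\lfloor\log_2N\rfloor$. The tools are the constrained risk argument of Brown and Low (1996), Assouad's product construction [see Tsybakov (2009)], and the random sign priors of detection theory [Ingster and Suslina (2003)].

LEMMA 4. *Let $q\ge4$ and $L\ge1$ be integers, let $d=Lq^2$, and let $X\sim\mathcal N(\theta,I_d)$. Under the prior $\mathcal N(0,(q-1)^{-1}I_d)$, the estimator $X/q$ is Bayes and has Bayes risk $Lq$. If a possibly randomized estimator has Bayes risk $Lq+r_1$ and has risk $r_0$ at $\theta=0$, then*

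$$r_1+e^Lr_0\ge L/4 .$$

PROOF. The posterior has mean $X/q$ and covariance $I_d/q$. Let $\mathbf P_1$ be the marginal law of $X$, and $\mathbf P_0$ its law at $\theta=0$. Then $r_1=\mathbf E_1\|\hat\theta-X/q\|^2$ and

$$\mathbf E_0(d\mathbf P_1/d\mathbf P_0)^2=\{1-(q-1)^{-2}\}^{-d/2}\le e^{d/q^2}=e^L .$$

Since $\mathbf E_1\|X\|\ge\sqrt{d/2}$, the Cauchy–Schwarz inequality gives

$$\sqrt{L/2}\le\mathbf E_1\|\hat\theta-X/q\|+\mathbf E_1\|\hat\theta\|\le\sqrt{r_1}+\sqrt{e^Lr_0}.$$

Squaring completes the proof. □

In parts (a)–(c), let $\Gamma$ be any value for which (2) is attainable for all admissible pairs.

Parts (a) and (b) use the following *cell*. It consists of a block of $Lq^2$ coordinates of variance 1 and of $n$ further coordinates of variance $v$. A filter equals 1 on the latter. On the block it equals $b/q$, where $b\in\{0,1\}$. Assumption 2 holds for $b=0$. For $b=1$ it reads $L+nv^2\le C_1(Lq^{-2}+nv^2)$, which is true if

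$$q^2\le C_1\qquad\text{or}\qquad(C_1-1)nv^2\ge L.\tag{17}$$

To $b=0$ we attach the zero signal on the block, and to $b=1$ the prior of Lemma 4. The $n$ other coordinates get independent centered normal priors whose variance tends to infinity. In the limit every estimator has Bayes risk at least $nv$ on them.

**(a) The number of filters.** Take $m$ disjoint cells, all $2^m$ resulting filters, and independent uniform bits. Choose

$$L=1,\qquad q=\lfloor B/100\rfloor,\qquad v^{-1}=q\min(q,C_1-1),\qquad n=\lceil q/v\rceil .$$

Then (17) holds, $nv\le q+1$, and every filter has noise level $v$. The filter given by the true bits has mean risk $m(q/2+nv)$.

For each block, the observations outside it act as an independent randomization. By Lemma 4, the Bayes risk on the block is at least $q/2+1/(8e)$. Averaging (2) gives

$$\Gamma v\ge m\Big(\frac1{8e}-\frac{q/2+nv}B\Big)\ge\frac m{40}.$$

Hence

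$$\Gamma\gtrsim B\min(B,c)\log N.\tag{18}$$

**(b) The spread, when $c>B$.** Take one cell with $1\le L\le\log S$ and $v=q^{-2}e^{-L}$. The two noise levels are $v$ and $q^{-2}$. Averaging (2) under the two priors gives, in the notation of Lemma 4,

$$r_0\le nv/B+\Gamma v,\qquad r_1\le(Lq+nv)/B+\Gamma q^{-2}.$$

Suppose that $q\le B/100$ and $n\le Lq^2B/100$. Lemma 4 then yields $L/4\le3L/100+2\Gamma q^{-2}$, so that $\Gamma\ge Lq^2/10$. We use two choices:

$$q=\lfloor\sqrt c/100\rfloor,\qquad n=1,\qquad L=\lfloor\log S\rfloor;$$

$$q=\lfloor B/100\rfloor,\qquad n=Lq^3,\qquad L=\lfloor\tfrac12\log\min(S,c/B)\rfloor .$$

They satisfy the first and the second condition in (17), respectively. If $L=0$, the bound $\Gamma\ge Lq^2/10$ is trivial. Since (18) gives $\Gamma\gtrsim B^2\ge c$, the integer parts can be dropped:

$$\Gamma\gtrsim c\log S+B^2\log\min(S,1+c/B).$$

As $\Psi\le2c\log S$ for $c>B$, this and (18) prove the lower bound on $\Gamma_{\rm all}$ in this case.

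**(c) The spread, when $c\le B$.** Now (18) reads $\Gamma\gtrsim Bc\log N$, and it remains to prove $\Gamma\gtrsim\Psi$. Put $L=\frac12\log S$. If $L<8$, then $\Psi\lesssim B$ and we are done. Otherwise $\Psi\asymp L\min(B,cL)\le(BcL^3)^{1/2}$. If $\Gamma+2>Le^L/64$, then $\Gamma\gtrsim Bc+L^3\gtrsim\Psi$. So assume that $L\ge8$ and $\Gamma+2\le Le^L/64$.

Let $\delta=16/\min(B,cL)\le1$. The filter $\lambda$ has weight $\delta$ on the first coordinate, which has variance 1. It has weight 1 on $\lceil2/(c\delta^2)\rceil$ coordinates of variance $\delta^2$. The filter $\mu$ has weight 1 on a single further coordinate, of variance $\delta^2/S$. Since $C_1-1\ge c/2$, Assumption 2 holds. Moreover $s(\lambda)=\delta^2=Ss(\mu)$ and $V(\lambda)\le2\delta^2+2/c$.

At the origin, (2) with $\mu$ gives $\mathbf E_0\hat\theta_1^2\le(\Gamma+2)\delta^2e^{-2L}$. At $\theta=(\sqrt L,0,0,\ldots)$, the Cauchy–Schwarz inequality therefore gives

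$$\mathbf E_\theta|\hat\theta_1|\le(e^L\mathbf E_0\hat\theta_1^2)^{1/2}\le\delta\sqrt L/8 .$$

So the risk at this $\theta$ is at least $L-\delta L/4$. By (2) with $\lambda$, it is at most

$$(1-\delta)L+L/B+4/c+(\Gamma+4)\delta^2 .$$

Here $L/B\le\delta L/16$ and $4/c\le\delta L/4$. It follows that $\Gamma+4\ge L/(4\delta)\gtrsim\Psi$, and (18) absorbs the constant 4. The lower bound on $\Gamma_{\rm all}$ is complete.

**(d) Selection.** Since $\Gamma_{\rm sel}\ge\Gamma_{\rm all}$, it remains to show that $\Gamma_{\rm sel}\gtrsim Bc\log N$. By (18) we may assume $c\ge10^8$. Put

$$\delta=32/\sqrt c,\qquad E=\lfloor B/(128\delta)\rfloor,\qquad d=4E^2,\qquad\tau^2=E/d .$$

Then $32/B\le\delta\le0.0032$ and $E\ge10^4$.

Take $m$ pairs of blocks, each block having $d$ coordinates of variance 1. A filter equals $\delta$ on one block of each pair and vanishes on the other. All $2^m$ filters have noise level $\delta^2$, and Assumption 2 holds because $\delta^{-2}\le C_1$. In each pair choose one block uniformly at random and fill it with independent random signs times $\tau$. The other block has zero signal.

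The $\chi^2$-divergence of a filled block from pure noise is $\cosh^d(\tau^2)-1\le e^{1/8}-1$. Thus the two hypotheses about a pair are at total variation distance at most $(e^{1/8}-1)^{1/2}<1/2$. Any selection rule therefore picks the wrong block with probability at least $1/4$.

On a pair, the right choice has risk $R_*=(1-\delta)^2E+\delta^2d$, and the wrong choice has risk at least $R_*+\delta E$. For either fixed choice, the loss differs from the risk by a centered variable of variance at most $4\delta^2E+2\delta^4d$. The mean loss of the rule on the pair is consequently at least

$$R_*+\tfrac14\delta E-2(4\delta^2E+8\delta^4E^2)^{1/2}\ge R_*+\tfrac18\delta E .$$

On the other hand, $R_*/B\le(E+4\delta^2E^2)/B\le\delta E/16$. Averaging (2) gives $\Gamma_{\rm sel}\,\delta^2\ge m\delta E/16$. Hence $\Gamma_{\rm sel}\gtrsim mB\delta^{-2}\gtrsim Bc\log N$. □
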